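# The Price of Exploration in PageRank Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A link recommender builds the graph that determines its own future rewards. PageRank bandits model this feedback, but their regret is measured on the learner's graph and ignores any harm done to that graph. We study policy regret against the optimal planner, which knows the model and builds its own graph. The answer is governed by the root $p\in(1,2)$ of $p-1=\alpha^p$, where $\alpha$ is the damping factor. We first prove a sharp Hardy-type inequality. Altering $m$ links of a growing undirected graph perturbs personalized PageRank at all later links by a total of $O(m)$ in $q$-th power when $p<q\le2$, and this fails for every $q<p$. When rejected requests are retried, the request distribution is known, and early candidates are informative, this yields policy regret $\widetilde O(T(d/T)^{1/(p+2)})$ with $d$-dimensional contexts. The exponent is optimal in high dimension. At $\alpha=0.85$ and any fixed dimension, the minimax regret lies between $T^{0.721}$ and $T^{0.734}$. Without retries, it can be linear.

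## 1 Introduction

Ban et al. [4] cast link prediction as a contextual bandit on an evolving graph. A candidate's expected reward is a PageRank average of unknown node values, and each accepted recommendation becomes an edge. Their motivation is the long-term benefit of exploration. Their guarantee is a $\widetilde O(\sqrt T)$ bound against the best candidate of each round, evaluated on the graph that the learner has built.

That benchmark misses the long-term cost of exploration. An exploratory link is permanent, and it changes later scores for the learner and the benchmark alike. Even zero round-wise regret can leave a linear loss (Section 3). We therefore ask how many more mistakes a learner must make than a planner that knew the node values from the start. To answer this, we need to know how much a few links can matter while an arbitrary graph grows around them. Our contributions are as follows.

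**Problem Formulation and Algorithm.** We define policy regret for PageRank bandits, with each request remaining open until a link is accepted. Our algorithm, Probe-then-Plan (PTP), creates a limited number of informative links and then plans from the resulting graph.

**Sharp Stability of PageRank.** We determine the threshold for the cumulative influence of altered links. Let $p=p(\alpha)\in(1,2)$ be the unique solution of
$$p-1=\alpha^{p}.\tag{1.1}$$
Altering an $\epsilon$ fraction of the links changes the average later score by $\epsilon^{1/p+o(1)}$ in the worst case. The upper bound holds for every undirected graph and every insertion order, and it does not depend on degrees or on the number of nodes.

**Theoretical Analysis of Regret.** PTP has policy regret $\widetilde O(d^{1/(p+2)}T^{(p+1)/(p+2)})$. The exponent of $T$ rises from $2/3$ to $3/4$ as $\alpha$ goes from $0$ to $1$. We prove a lower bound whose exponent matches in high dimension and exceeds $2/3$ in every fixed dimension. We also show that sublinear policy regret can be impossible if each request gets only one attempt.

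## 2 Related Work

**Contextual Bandits.** Spectral bandits [16] use smoothness on a fixed graph, and PageRank bandits [4] let the graph grow. Both use round-wise regret. Policy regret was formalized in [2] and has been used to study the long-term effects of decisions [13]. The closest bandit result is that of Shah et al. [15], where early rewards reinforce later arrivals and the optimal regret depends on the strength of the reinforcement. Their state is one counter per arm, while ours is a graph. Our estimation step is standard [1, 11].

**Link Prediction Models.** Li and Zou [12] audit fairness when recommendations change the graph. Xu and Zhou [17] learn to form networks in batches, with pair outcomes that do not depend on earlier links. PageRank optimization [5, 7] chooses edges when the model is known. We know of no earlier policy regret bound for PageRank rewards.

**PageRank on Evolving Graphs.** Epasto et al. [6] study the sensitivity of personalized PageRank to one edge of a fixed graph. Known bounds on its cumulative change assume a random insertion order [3] or a random source or target [18]. Lofgren [14] showed that depth-first insertion of a directed tree causes polynomial cumulative change. Jayaram et al. [9] strengthened this with parallel edges, and gave a fast dynamic algorithm for undirected graphs. Our lower bounds adapt these depth-first trees to undirected graphs. Our upper bound extends the integration-by-parts proof of Hardy's inequality [8]. Its constant is related to the constant $(q-1)^{1/q}$ in Kolyada's one-dimensional inequalities [10].

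## 3 Problem Definition

Let $G_0$ be a known undirected graph, possibly empty, on a set $V$ of $n$ nodes. Links are counted with multiplicity, so inserting $[i,j]$ adds $\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top$ to the adjacency matrix $\mathbf A$. Let $\deg(i)=\sum_jA_{ij}$ and $P_{ij}=A_{ij}/\deg(i)$, with $P_{ii}=1$ if $i$ is isolated. For a known $\alpha\in(0,1)$, define
$$\Pi_G=(1-\alpha)(\mathbf I-\alpha\mathbf P)^{-1}.$$
The row $\Pi_G[i,\cdot]$ is the personalized PageRank of $i$. It is the law of the endpoint of a random walk from $i$ that stops with probability $1-\alpha$ before each step.

The learner serves $T$ requests. Request $t$ specifies a serving node $u_t$, a candidate set $\mathcal V_t\subseteq V$, and, for every node $j$, a baseline $b_{t,j}$ and a context $x_{t,j}$. Contexts lie in a known compact subset $\mathcal X$ of the unit ball of $\mathbb R^d$. The node values are
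$$\mathbf y_t[j]=b_{t,j}+\langle\theta,x_{t,j}\rangle\in[\rho,1],$$
where $\rho>0$ is known, and $\theta$ is unknown with $\|\theta\|_2\le\sqrt d$. As in [4], the scores solve
$$\mathbf v_t=\alpha\mathbf P\mathbf v_t+(1-\alpha)\mathbf y_t\quad\text{on }G_{t-1},\qquad\text{that is,}\qquad\mathbf v_t=\Pi_{G_{t-1}}\mathbf y_t.$$

A recommendation of $i\in\mathcal V_t$ is accepted with probability $\mathbf v_t[i]$, using a fresh coin. After a rejection the graph is unchanged, and the learner tries again with any candidate. When a candidate $\hat i_t$ is accepted, the link $[u_t,\hat i_t]$ is added to form $G_t$, and the next request arrives.

The request sequence has a known, finitely supported law, independent of the actions and coins. It may be nonstationary or deterministic. Let $\mathcal L$ denote the expected total number of rejections. The *policy regret* is
$$\mathbf R_T=\mathcal L(\text{learner})-\min_\pi\mathcal L(\pi),\tag{3.1}$$
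where $\pi$ ranges over all online policies that know $\theta$. Each policy builds its own graph.

Round-wise regret does not control (3.1). Suppose a serving node of value $1/4$ is offered two fresh nodes, $a$ of value $1/2+\eta$ and $a'$ of value $1/2$, and the next request offers only $a$. The round-wise optimum links to $a$. This gains $\eta$ now and lowers the next score by at least $\alpha/8$. Repeating the pair of requests with small $\eta$ gives zero round-wise regret and linear policy regret.

## 4 Proposed Algorithm

Write $\ell(v)=1/v-1$ for the expected number of rejections at score $v$. Define the propagated context
$$\phi_t(i)=\sum_j\Pi_{G_{t-1}}[i,j]\,x_{t,j}.$$
A *plan* is a deterministic rule that picks one candidate from the requests seen so far and repeats it until it is accepted.

> **Algorithm 1: PTP (Probe-then-Plan)**
>
> **Input:** the number $m$ of probes. Set $\Sigma_0=\mathbf I/d$.
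>
> 1. For $t=1,\dots,m$:
>    - Select $\hat i_t\in\arg\max_{i\in\mathcal V_t}\|\phi_t(i)\|_{\Sigma_{t-1}^{-1}}$, breaking ties by a fixed rule.
>    - Recommend $\hat i_t$ until it is accepted. Let $r_t\in\{0,1\}$ be the outcome of the first attempt.
>    - Set $\phi_t=\phi_t(\hat i_t)$ and $\Sigma_t=\Sigma_{t-1}+\phi_t\phi_t^\top$.
> 2. Set $\hat\theta=\Sigma_m^{-1}\sum_{t\le m}\phi_t\big(r_t-\sum_j\Pi_{G_{t-1}}[\hat i_t,j]\,b_{t,j}\big)$.
> 3. Let $\hat{\mathbf y}_t[j]$ be $b_{t,j}+\langle\hat\theta,x_{t,j}\rangle$, clipped to $[\rho,1]$.
> 4. From $G_m$, follow a plan that minimizes the conditional expectation of $\sum_{t>m}\ell\big((\Pi_{G_{t-1}}\hat{\mathbf y}_t)[\hat i_t]\big)$ given the history.

Retries let the learner copy any later link of the optimal planner. They also make the probing design independent of the reward noise. The remaining difficulty is that the $m$ probing links stay in the graph.

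## 5 Regret Analysis

We begin with the effect of those links. Let $e_1,\dots,e_T$ and $e'_1,\dots,e'_T$ be two sequences of edges, and let $G_t$ and $G'_t$ consist of their first $t$ edges. A common initial graph can be included as a prefix. Define
$$\delta_t=\max_{i\in e_t}\tfrac12\big\|\Pi_{G_{t-1}}[i,\cdot]-\Pi_{G'_{t-1}}[i,\cdot]\big\|_1 .$$
For node values in $[0,1]$, this bounds the difference between the two scores at either end of $e_t$.

**Theorem 5.1 (Sharp stability).** *Suppose the two sequences differ in at most $m$ positions.*

*(a) For every $q\in(p,2]$,*
$$\sum_{t=1}^T\delta_t^{\,q}\le\frac{20\,m}{q-p}.$$

*(b) For every $q\in[1,p)$, the ratio $m^{-1}\sum_t\delta_t^{\,q}$ is unbounded, even over simple graphs.*

The intuition behind (1.1) is the following. When a node's degree has grown by a factor $r$, it passes a fraction $\alpha/r$ of an inherited perturbation to each new neighbor. The total $q$-th power passed on is $\int_1^\infty(\alpha/r)^q\,dr=\alpha^q/(q-1)$, which equals one at $q=p$. Part (a) shows that no arrangement of cycles or insertion times amplifies more than this branching mechanism.

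Part (a) needs undirected edges. In a directed graph, one can alter the only outgoing edge of a node and then point all later edges at that node.

For the regret bound, information must be available before the irreversible decisions are made.

**Assumption 5.1 (Early coverage).** There is $K\ge1$ such that, for all $t\le T/4$, all reachable $G_{t-1}$ and all $\xi\in\mathbb R^d$,
$$\max_{x\in\mathcal X}|\langle\xi,x\rangle|\le K\max_{i\in\mathcal V_t}|\langle\xi,\phi_t(i)\rangle|.$$

For example, suppose $\mathcal X$ is the set of fixed node contexts and all nodes are candidates. Then the assumption holds with $K=(1+\alpha)/(1-\alpha)$, since this bounds $\|\Pi_G^{-1}\|_{\infty\to\infty}$. Some such assumption is necessary: Stages 2 and 3 of Appendix D alone, with constant $\epsilon$, force linear regret.

**Theorem 5.2 (Upper bound).** *Let $T\ge8$ and $D=K^2d\log^2(2nT)$. Under Assumption 5.1, PTP with $m=\min\{\lfloor T/4\rfloor,\lceil T(D/T)^{p/(p+2)}\rceil\}$ satisfies*
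$$\mathbf R_T\le C_\alpha\,\rho^{-2}\;T\Big(\frac DT\Big)^{1/(p+2)}\log T,$$
*where $C_\alpha$ depends only on $\alpha$.*

For an integer $B\ge1$, let $p_B$ be the solution $q>1$ of
$$\frac{\alpha^q}{B}\sum_{r=1}^\infty\Big(1+\frac rB\Big)^{-q}=1.\tag{5.1}$$
The left side is strictly decreasing in $q$ and diverges as $q\downarrow1$. It is a lower Riemann sum for $\alpha^q/(q-1)$. Hence $1<p_B<p$, and $p_B\to p$ as $B\to\infty$.

**Theorem 5.3 (Lower bound).** *Let $\rho\le1/4$, $B\ge1$ and $1<q<p_B$. There are $c,C>0$, depending only on $\alpha,B,q$, with the following property. Suppose $T\ge16d$, and either $B=1$ or $d\ge C(T/d)^C$. Then every learner has*
$$\mathbf R_T\ge c\,T\Big(\frac dT\Big)^{1/(q+2)}$$
*on some instance with empty $G_0$, $n=O(T)$, fixed contexts, known deterministic requests, and $K=2$.*

These bounds have two consequences.

- **High dimension.** Average policy regret $\epsilon$ is reached after $\widetilde O(d\,\epsilon^{-(2+p)})$ requests. For every $\eta>0$, it requires $\Omega(d\,\epsilon^{-(2+p-\eta)})$ requests once $d$ exceeds a fixed power of $1/\epsilon$. Thus the exponent $2+p$ is exact.
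- **Fixed dimension.** Taking $B=1$ gives $\alpha^{p_1}(\zeta(p_1)-1)=1$. At $\alpha=0.85$, the value used in [4], we have $p_1\approx1.596$ and $p\approx1.752$. For $n$ polynomial in $T$, the minimax regret is therefore $\Omega(T^{0.721})$ and $O(T^{0.734})$.

In particular, $\sqrt T$ policy regret is impossible for every $\alpha>0$, and so is the usual explore-then-commit rate $T^{2/3}$.

Finally, consider the protocol of [4], in which each request gets one attempt and a link forms only on acceptance.

**Theorem 5.4 (Retries are necessary).** *For every $\alpha\in(0,1)$ there are $\rho,c>0$ such that, with one attempt per request and all large $T$, every learner has $\mathbf R_T\ge cT$ on some instance. The instance has $d=1$, $n=O(T)$ and known deterministic requests, and it satisfies Assumption 5.1 with $K=1/\rho$.*

## 6 Conclusion

In a PageRank bandit, an exploratory link keeps costing the learner as the graph grows around it. The equation $p-1=\alpha^p$ gives the worst-case rate of this amplification. When requests can be retried, it also gives the optimal sample complexity exponent, in high dimension, for competing with a fully informed planner. Without retries, a single early link can decide a constant fraction of all later rewards.

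## A Limitations

The regret results are statistical. We do not claim that the planning step is efficient. We assume a known request law, and we use linear node values bounded away from zero where [4] uses neural networks. Theorem 5.1 needs none of these assumptions.

For fixed $d$, a gap remains between $p_1$ and $p$. We do not settle Theorem 5.1 at $q=p$. Theorem 5.4 uses a small $\rho$, and we do not determine which pairs $(\alpha,\rho)$ permit sublinear regret without retries.

## B Proof of Theorem 5.1

### B.1 A Hardy inequality on a growing graph

We insert the edges continuously. For $s\in[0,T]$, let $\mathbf A(s)$ interpolate linearly between the adjacency matrices of the empty graph $G_0$ and of $G_1,\dots,G_T$. Keep $\mathbf A(s)$ constant on $[T,T+1]$. Let $\deg_i(s)$ be its row sums, and write $e_{\lceil r\rceil}=[i_r,j_r]$ for $r\in(0,T]$.

**Lemma B.1.** *Let $h:[0,T+1]\to[0,1]^V$ be Lipschitz with $h(T+1)=0$. Suppose there are constants $f_i\ge0$ such that, for all $i$ and $s$,*
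$$\deg_i(s)\,h_i(s)\le\alpha\sum_jA_{ij}(s)h_j(s)+f_i.\tag{B.1}$$
*Let $H_i(s)=\max_{s'\ge s}h_i(s')$. Then, for $q\in(p,2]$,*
$$\int_0^T\max\{H_{i_r}(r),H_{j_r}(r)\}^q\,dr\le\frac{q}{q-1-\alpha^q}\sum_if_i .$$

*Proof.* Let $a_r\ge b_r$ be the two numbers $H_{i_r}(r)$ and $H_{j_r}(r)$. Each $H_i$ is Lipschitz and nonincreasing. Set $\nu_i=H_i^{q-2}|H_i'|$ where $H_i>0$, and $\nu_i=0$ elsewhere. Then $\int\nu_i\le1/(q-1)$.

*Step 1: integration by parts.* Since $\deg_i(0)=0$ and $H_i(T+1)=0$,
$$\int_0^T(a_r^q+b_r^q)\,dr=\sum_i\int H_i^q\,\deg_i'\,ds=q\sum_i\int\deg_i\,H_i\,\nu_i\,ds .$$
If $H_i(s)>h_i(s)$, then $H_i$ is constant near $s$. Hence $H_i=h_i$ wherever $\nu_i\ne0$, and at those times (B.1) gives $\deg_iH_i\le\alpha\sum_jA_{ij}H_j+f_i$. By Fubini's theorem,
$$\int_0^T(a_r^q+b_r^q)\,dr\le q\alpha\int_0^T\!\!\int_r^{T+1}\big(H_{j_r}\nu_{i_r}+H_{i_r}\nu_{j_r}\big)(s)\,ds\,dr+\frac q{q-1}\sum_if_i.\tag{B.2}$$

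*Step 2: the contribution of one edge.* Fix $r$. Let $U(s)$ and $W(s)$ be the maximum and minimum of $H_{i_r}(s)$ and $H_{j_r}(s)$. Both are Lipschitz and nonincreasing. Where the two functions agree, their derivatives agree almost everywhere. So, almost everywhere on $\{W>0\}$, the inner integrand of (B.2) equals
$$WU^{q-2}|U'|+UW^{q-2}|W'|\ \le\ W^{q-1}|U'|+UW^{q-2}|W'|\ \le\ -\frac{(UW^{q-1})'}{q-1}.$$
Both inequalities use $q\le2$. The integrand vanishes where $W=0$. The inner integral is therefore at most $a_rb_r^{q-1}/(q-1)$.

*Step 3: absorption.* Young's inequality gives
$$\frac{q\,(\alpha a_r)\,b_r^{q-1}}{q-1}\le\frac{\alpha^q}{q-1}\,a_r^q+b_r^q .$$
Substitute this into (B.2). The terms $b_r^q$ cancel, which leaves
$$\Big(1-\frac{\alpha^q}{q-1}\Big)\int_0^Ta_r^q\,dr\le\frac q{q-1}\sum_if_i.$$
The factor on the left is positive because $q>p$. ∎

### B.2 A depth-first amplifier

**Lemma B.2.** *Let $B\ge1$ and $1<q<p_B$. There is $\kappa>0$, depending only on $\alpha,B,q$, with the following property.*

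*Let $\mu\in(0,1)$ and $L=1+\lfloor\log\mu/\log\alpha\rfloor$. Let $z$ be a node with exactly $w$ edges, where $w$ is a positive multiple of $B^L$. Then one can grow a tree with parallel edges from $z$, on fresh nodes, using at least $w\mu^{-q}$ insertions that each join a parent to a child, so that the following holds just before each insertion.*

*Suppose $h\ge0$ satisfies $\deg(i)h(i)\ge\alpha\sum_jA_{ij}h(j)$ at all tree nodes, including $z$. Suppose $h$ averages at least $\lambda$ over the far ends of the $w$ original edges. Then $h\ge\kappa\mu\lambda$ at the parent end of the edge being inserted.*

*Proof.* Put $\gamma_r=\alpha/(1+r/B)$. By (5.1), we can choose $R$ with $\sum_{r\le R}\gamma_r^q/B\ge1$.

Give $z$ weight $w$ and level $1$. A node of level below $\mu$ is a leaf. A node of weight $w'$ and level $\tau\ge\mu$ is processed as follows. For $r=1,\dots,R$ in turn:

1. Create a child of weight $w'/B$ and level $\tau\gamma_r$.
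2. Join it to the parent by $w'/B$ parallel edges.
3. Process the child completely.

Levels at depth $k$ are at most $\alpha^k$. So the depth is at most $L$, and all weights are integers.

Replacing a node by its children does not decrease the sum of $\text{weight}\times\text{level}^q$. This sum starts at $w$, and the leaves have level below $\mu$. The leaves therefore have total weight at least $w\mu^{-q}$, which is a lower bound on the number of insertions.

Now fix an insertion and consider the path from $z$ to its parent end. A node on this path with weight $w'$ and level $\tau$ is currently handling its $r$-th child, for some $r$. Its degree is thus at most $w'(1+r/B)$. By induction along the path, $h$ averages at least $\lambda\tau$ over its $w'$ edges leading up the tree. Hence its own value of $h$ is at least $\lambda\tau\gamma_r$, which continues the induction. The last node on the path has $\tau\ge\mu$, so $\kappa=\gamma_R$ works. ∎

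### B.3 Proof of the theorem

*Part (a).* Interpolate both sequences as in B.1, and add $\varepsilon\mathbf I$ to both adjacency matrices, where $\varepsilon>0$. Let $h_i(s)$ be the total variation distance between the $i$-th rows of the resulting PageRank matrices $\Pi$ and $\Pi'$. This function is Lipschitz on $[0,T]$.

Let $k_i$ count the ends at $i$ of the edges $e_t$ and $e_t'$ with $e_t\ne e_t'$. Then $\sum_ik_i\le4m$. The $i$-th rows of the two adjacency matrices differ by at most $k_i$ in $\ell_1$, so the transition matrices satisfy
$$\tfrac12\|\mathbf P[i,\cdot]-\mathbf P'[i,\cdot]\|_1\le\frac{k_i}{\deg_i+\varepsilon}.$$
The identity $\Pi-\Pi'=\alpha\mathbf P(\Pi-\Pi')+\alpha(\mathbf P-\mathbf P')\Pi'$ then gives
$$(\deg_i+\varepsilon)h_i\le\alpha\sum_jA_{ij}h_j+\alpha\varepsilon h_i+\alpha k_i .$$
Thus (B.1) holds with $f_i=\alpha k_i$. It continues to hold if we set $h(s)=(T+1-s)h(T)$ on $[T,T+1]$.

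We have $q-1-\alpha^q\ge q-p$, and each $H_i$ is nonincreasing. Lemma B.1 therefore gives
$$\sum_t\max_{i\in e_t}H_i(t)^q\le\frac{8m}{q-p}.$$

It remains to pass from time $t$ to time $t-1$. Consider an endpoint $i$ of $e_t$.

- If $i$ lies on an earlier edge, let $e_{t'}$ be the latest one. Then $h_i(t-1)\le H_i(t')$. Each $t'$ is used at most twice in this way.
- Otherwise, $i$ is isolated in $G_{t-1}$, and $h_i(t-1)=0$ unless $k_i>0$. Each node arises once in this case, so these terms contribute at most $4m$.

Hence
$$\sum_t\max_{i\in e_t}h_i(t-1)^q\le4m+\frac{16m}{q-p}\le\frac{20m}{q-p}.$$
Letting $\varepsilon\to0$ proves (a).

*Part (b).* Choose $B$ and $q'$ with $q<q'<p_B$. Apply Lemma B.2 with exponent $q'$ and $w=B^L$. The first sequence starts with $w$ edges $[a,z]$, and the second starts with $w$ edges $[a',z]$. Both then insert the tree, so $m=w$.

The function $h=\Pi_G[\cdot,a]$ satisfies the hypothesis of the lemma with $\lambda=1-\alpha$. In $G'$, the node $a$ cannot be reached from the tree. So $\delta_t\ge\kappa(1-\alpha)\mu$ for at least $m\mu^{-q'}$ insertions, and
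$$m^{-1}\sum_t\delta_t^q\ge(\kappa(1-\alpha))^q\mu^{q-q'}\to\infty\qquad\text{as }\mu\to0.$$

To obtain simple graphs, take $w$ copies of every node. Replace the $k$-th parallel edge between two nodes by the matching $s\mapsto s+k\pmod w$ between their copies, inserted consecutively. Let $h$ be the PageRank mass on the copies of $a$. Every copy has the same number of upward edges and the same degree bound as before, so the induction in Lemma B.2 still applies. Both $m$ and the number of insertions are multiplied by $w$. ∎

## C Proof of Theorem 5.2

### C.1 Preliminaries

**Lemma C.1.** *Every policy has $\mathcal L=\mathbb E\sum_t\ell(\mathbf v_t[\hat i_t])$. The minimum in (3.1) is attained by a plan.*

*Proof.* Condition on the history at the start of request $t$, and let $n_i$ be the expected number of attempts on $i$. Then $i$ is accepted with probability $n_i\mathbf v_t[i]$, and it causes $n_i(1-\mathbf v_t[i])$ rejections in expectation. This proves the identity.

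The right side depends only on the requests and the accepted candidates. The accepted candidates do not anticipate future requests. Backward induction therefore gives an optimal plan. ∎

**Lemma C.2.** *If $D\le m\le T/4$, then $\mathrm{err}=\max_{t,j}|\hat{\mathbf y}_t[j]-\mathbf y_t[j]|$ satisfies $\mathbb E\,\mathrm{err}\le3\sqrt{D/m}$.*

*Proof.* Condition on all requests. The vectors $\phi_1,\dots,\phi_m$ are then deterministic, and the outcomes $r_t$ are independent.

Let $\omega=\max_{x\in\mathcal X}\|x\|_{\Sigma_m^{-1}}$. Apply Assumption 5.1 with $\xi=\Sigma_{t-1}^{-1}x$, and then the Cauchy–Schwarz inequality. This gives $\|x\|_{\Sigma_{t-1}^{-1}}\le K\|\phi_t\|_{\Sigma_{t-1}^{-1}}$ for all $x\in\mathcal X$. Therefore
$$\Big(1+\frac{\omega^2}{K^2}\Big)^m\le\prod_{t\le m}\big(1+\|\phi_t\|^2_{\Sigma_{t-1}^{-1}}\big)=\frac{\det\Sigma_m}{\det\Sigma_0}\le(1+m)^d .$$
Since $m\ge d\log(1+m)$, it follows that $\omega^2\le2K^2d\log(1+m)/m$.

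Next,
$$\langle x,\hat\theta-\theta\rangle=\sum_{t\le m}x^\top\Sigma_m^{-1}\phi_t\,(r_t-\mathbb Er_t)-x^\top\Sigma_m^{-1}\theta/d .$$
The sum is sub-Gaussian with variance proxy $\omega^2/4$. The last term has magnitude at most $\omega$. There are at most $nT$ contexts, and clipping only reduces the error. Hence $\mathbb E\,\mathrm{err}\le\omega\big(1+\sqrt{\log(2nT)}\big)\le3\sqrt{D/m}$. ∎

### C.2 Regret analysis

If $T(D/T)^{p/(p+2)}>\lfloor T/4\rfloor$, the theorem follows from $\mathbf R_T\le T/\rho$. Otherwise, $D\le m\le2T(D/T)^{p/(p+2)}$.

Let $i_t^*$ be the choices of an optimal plan. Define a *hybrid* that makes the first $m$ links of PTP and then chooses $i_t^*$. Let $F$ be the sum of the losses $\ell$ over $t>m$, and let $\hat F$ be the same sum computed with $\hat{\mathbf y}$.

The function $\ell$ is $\rho^{-2}$-Lipschitz on $[\rho,1]$, and $\Pi_G$ is stochastic. So $|F-\hat F|\le\rho^{-2}T\,\mathrm{err}$ for every sequence of links. The hybrid is an admissible continuation in Step 4, so $\mathbb E\hat F(\mathrm{PTP})\le\mathbb E\hat F(\mathrm{hybrid})$. Consequently,
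$$\mathbb EF(\mathrm{PTP})\le\mathbb EF(\mathrm{hybrid})+6\rho^{-2}T\sqrt{D/m}.$$

For every request sequence, the links of the hybrid and of the optimal plan differ in at most $m$ positions. Apply Theorem 5.1(a), with the edges of $G_0$ as a common prefix and $q=p+(2-p)/\log T$. Hölder's inequality over the at most $T$ later links gives
$$F(\mathrm{hybrid})-F(\mathrm{optimal})\le\rho^{-2}\,T^{1-1/q}\Big(\frac{20m}{q-p}\Big)^{1/q}\le\frac{20e}{2-p}\,\rho^{-2}\,T\Big(\frac mT\Big)^{1/p}\log T.$$

The first $m$ requests cost at most $m/\rho$. Thus
$$\mathbf R_T\le\frac m\rho+\frac{20e}{2-p}\,\rho^{-2}\,T\Big(\frac mT\Big)^{1/p}\log T+6\rho^{-2}T\sqrt{\frac Dm}.$$
With our choice of $m$, each term is at most a constant depending on $\alpha$ times $\rho^{-2}T(D/T)^{1/(p+2)}\log T$. ∎

## D Proof of Theorem 5.3

The learner must make many irreversible choices that depend on $\theta$. Its only way to learn $\theta$ beforehand creates links whose harm is later amplified.

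### D.1 The instance

Set
$$\epsilon=\frac{1-\alpha}8\Big(\frac dT\Big)^{1/(q+2)},\qquad M=\Big\lfloor\frac1{48\epsilon^2}\Big\rfloor\ge\frac1{96\epsilon^2},\qquad N=\lfloor T/4\rfloor .$$
We will use Lemma B.2 with $\mu=\epsilon$. We have $B^L\le B\,\epsilon^{-\log B/\log(1/\alpha)}$, so the hypothesis on $d$, with $C$ large enough, ensures $B^L\le d$. Let $d'\in[d/2,d]$ be the largest multiple of $B^L$ not exceeding $d$.

Draw $\sigma$ uniformly from $\{0,1\}^{d'}$. Let $\theta=\epsilon\sigma$, padded with zeros, and let $\mathcal X=\{0,\mathbf e_1,\dots,\mathbf e_{d'}\}$. There are *probe* nodes $g_1,\dots,g_{d'}$, where $g_j$ has context $\mathbf e_j$ and value $1/2+\epsilon\sigma_j$. Unless stated otherwise, every other node has context $0$ and value $1/2$. The requests come in four stages.

1. **Probing ($N$ requests).** A fresh node of value $1/4$ is served. The candidates are all the probes and a fresh node of value $3/4$.
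2. **Deciding ($N$ requests).** Request $s$ has a type $j$, which cycles through $1,\dots,d'$. A fresh node with context $\mathbf e_j$ and value $1/2+\epsilon(\sigma_j-1/2)$ is served. The candidates are two fresh nodes $a_s$ and $a_s'$.
3. **Collecting ($N$ requests).** In request $s$, a fresh node is served, and the only candidate is $a_s$.
4. **Amplifying (all remaining requests).** Each request has one candidate. There are $M$ blocks. In each block, a fresh root is served once with each probe as its candidate. Then the tree of Lemma B.2, with $w=d'$, is grown from that root, with the child as the serving node and the parent as the candidate.

The blocks of Stage 4 contain at least $Md'\epsilon^{-q}\ge d\epsilon^{-2-q}/192\ge T$ requests, and we truncate them at the horizon. At least half of each complete block consists of tree requests, and $d'\le N/4$. So at least $N/4$ tree requests occur.

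During Stage 1, each probe is isolated or is the center of a star whose leaves have context $0$. Hence $\phi_t(g_j)$ is $\mathbf e_j$ or $\mathbf e_j/(1+\alpha)$, and Assumption 5.1 holds with $K=2$.

### D.2 The cost of probing and of deciding wrongly

Compare the learner with the plan that never probes in Stage 1 and that selects $a_s$ in Stage 2 exactly when $\sigma_j=1$. Denote the scores of this plan by $\mathbf v^\circ$. By Lemma C.1, it suffices to compare the scores of accepted candidates. Note that $\ell(v)-\ell(v')\ge v'-v$ for $v\le v'\le1$.

In Stage 1, probes have score below $3/4$. In Stage 2, both candidates have score $1/2$. So the learner gains nothing in these two stages.

In Stage 3, the score of $a_s$ is $1/2$ if it was not linked. If it was linked, its score is $1/2+\alpha\epsilon(\sigma_j-1/2)/(1+\alpha)$. Each Stage 2 decision that differs from the comparison plan thus costs at least $\alpha\epsilon/4$.

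For Stage 4, let $N_j$ be the number of Stage 1 links to $g_j$. At any given time, let $\Delta=\mathbf v^\circ-\mathbf v$ on the probes and the Stage 4 nodes. A Stage 4 node $i$ has the same neighbors in both graphs, so
$$\deg(i)\Delta(i)=\alpha\sum_kA_{ik}\Delta(k).\tag{D.1}$$

On the probes and the Stage 4 nodes, $\mathbf v^\circ\ge1/2$ and $\mathbf v\le1/2+\epsilon$. A Stage 1 leaf of $g_j$ therefore has score at most
$$\frac{1-\alpha}4+\alpha\Big(\frac12+\epsilon\Big)\le\frac12-\frac{1-\alpha}8 .$$
Also, $\mathbf v^\circ[g_j]\ge(1-\alpha)\mathbf y[g_j]+\alpha/2$.

Suppose $g_j$ is currently joined to $k\le M$ roots. Multiply the last inequality by $N_j$, add $k$ times the PageRank equation for $\mathbf v^\circ[g_j]$, and subtract $N_j+k$ times the equation for $\mathbf v[g_j]$. With $\beta=\alpha(1-\alpha)/8$, this gives
$$(N_j+k)\Delta(g_j)\ge\beta N_j+\alpha\sum_{\text{roots }z\sim g_j}\Delta(z).\tag{D.2}$$

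At nodes that are isolated in the learner's graph, $\Delta=0$. At any other node, a negative minimum of $\Delta$ would contradict (D.1) or (D.2). Hence $\Delta\ge0$, and (D.2) gives $\Delta(g_j)\ge\beta/2$ whenever $N_j\ge M$.

So no Stage 4 request favors the learner. By Lemma B.2 with $h=\Delta$, each tree request costs the learner at least
$$\kappa\epsilon\cdot\frac{\beta}{2d'}\,\big|\{j:N_j\ge M\}\big| .$$

Define $Z_j=1$ if $N_j\ge M$. Otherwise, let $Z_j$ be the fraction of type-$j$ decisions that are wrong. Each type occurs at least $N/(2d')$ times. Adding the costs of Stages 3 and 4, we obtain
$$\mathbf R_T\ge\frac{\min\{\alpha,\kappa\beta\}}8\cdot\frac{N\epsilon}{d'}\sum_j\mathbb EZ_j.\tag{D.3}$$

### D.3 The information bound

We use Assouad's method with a stopping time. Fix $j$ and the other coordinates of $\sigma$. Stop the history at the $M$-th acceptance of $g_j$ or at the end of Stage 2, whichever comes first.

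Before this time, flipping $\sigma_j$ affects only the attempts on $g_j$. Their success probabilities lie in $[1/4,3/4]$ and change by at most $\epsilon$. Each attempt therefore contributes at most $16\epsilon^2/3$ to the Kullback–Leibler divergence. The expected number of attempts is at most $4M$, so the total divergence is at most $4/9$. By Pinsker's inequality, the two stopped histories are within total variation distance $1/2$.

The variable $Z_j\in[0,1]$ is a function of the stopped history and $\sigma_j$. On any fixed history, its two possible values sum to at least $1$. Its expectations under $\sigma_j=0$ and $\sigma_j=1$ therefore sum to at least $1/2$.

Averaging over $\sigma$ gives $\mathbb EZ_j\ge1/4$. By (D.3), some $\sigma$ has $\mathbf R_T=\Omega(T\epsilon)$. ∎

## E Proof of Theorem 5.4

With one attempt per request, policy regret is the shortfall in the expected number of acceptances. Let $\gamma=(1-\alpha)\alpha^2/100$ and $C=\lceil100/\gamma\rceil$. Let $J$ be the largest integer with $1+C(2^{J+1}-4)\le T$, so that $T\le C2^{J+2}$.

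**The instance.** Let $\theta=\sigma/2$ with $\sigma\in\{-1,+1\}$. There are isolated nodes $a_0^+$ and $a_0^-$, and we write $a_0=a_0^\sigma$. There are also nodes $a_1,\dots,a_J$, where $a_k$ starts with degree $2^k$, made up of loops.

Every request includes a fresh isolated probe among its candidates, with baseline $3\rho/2$ and context $\rho$. Its value is at most $2\rho$, and it ensures Assumption 5.1 with $K=1/\rho$.

- The first request serves $a_1$ and also offers $a_0^+$ and $a_0^-$, both with value $1$.
- Stage $k=2,\dots,J$ has $C2^k$ requests, each of which serves $a_k$ and also offers $a_{k-1}$. The *target* $a_{\max(k-3,0)}$ has value $1$. All other nodes except the current probe have value $\rho$.
- Any remaining requests serve fresh nodes and offer only the probe.

In Stages 2 and 3, the nodes $a_0^\pm$ get baseline $(1+\rho)/2$ and context $\pm(1-\rho)$. All contexts not specified so far are $0$. The requests therefore do not reveal $\sigma$. Let $w_k$ count the links between $a_k$ and $a_{k-1}$.

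**The informed planner.** It first links $a_1$ to $a_0$. In stage $k$, it offers $a_{k-1}$ until $w_k=2^k$, and it offers probes afterwards. Call stage $k$ *good* if this quota is reached and at most $2^k$ probes are accepted.

Suppose all stages before $k$ were good. For $1\le j<k$, we then have $\deg(a_j)\le5\cdot2^j$ and $w_j\ge2^{j-1}$. A step from $a_j$ goes to $a_{j-1}$ with probability at least $1/10$, so the score of $a_{k-1}$ is at least $\gamma$.

For $\rho\le1/(16C)$, Chebyshev's inequality shows that stage $k$ then fails to be good with probability at most $(1/98+1/2)2^{-k}$. So all stages are good with probability at least $1/2$. The optimal expected number of acceptances is therefore at least $2^{J-1}\ge T/(8C)$.

**A wrong first choice.** Suppose $w_1=0$, and put $\eta=(1-\alpha)\sqrt\rho$. In Stages 2 and 3, the target cannot be reached.

Now let $k\ge4$, and suppose $w_j\le\eta2^j$ for all $j<k$. To reach the target, a walk from $a_{k-1}$ must move to $a_{k-2}$, and later from $a_{k-2}$ to $a_{k-3}$. Each step makes the required move with probability at most $\eta$, and the expected number of remaining steps is always at most $1/(1-\alpha)$. So the walk reaches the target with probability at most $(\eta/(1-\alpha))^2=\rho$.

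In both cases, whatever the learner does, the number of acceptances in stage $k$ is stochastically dominated by $\mathrm{Bin}(C2^k,3\rho)$. For small $\rho$, Markov's and Chebyshev's inequalities bound the probability that it exceeds $\eta2^k$ by
$$\min\Big\{\frac{3C\sqrt\rho}{1-\alpha},\ \frac{12C\,2^{-k}}{(1-\alpha)^2}\Big\}.$$
The sum of these bounds over all $k$ tends to $0$ as $\rho\to0$. If no stage exceeds its threshold, the stages yield at most $\eta T$ acceptances in total. The remaining requests yield at most $1+2\rho T$ in expectation. So, for small enough $\rho$ and all large $T$, a wrong first choice leaves at most $T/(16C)$ expected acceptances.

The learner's first choice does not depend on $\sigma$. For one of the two signs, it is wrong with probability at least $1/2$. After a correct first choice, the learner cannot beat the optimum. Hence $\mathbf R_T\ge T/(32C)$. ∎
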